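# A short proof of the $H(\Delta)$-approximation for finite-scenario stochastic set multicover with simple recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takazawa showed that two-stage stochastic set multicover, with explicitly listed scenarios, linear shortage penalties and upper bounds on the variables, has an $H(\Delta)$-approximation algorithm. Here $\Delta$ is the largest size of a set and $H(\Delta)$ is the $\Delta$th harmonic number. We give a short, self-contained proof of this theorem, including the guarantee relative to the LP relaxation. The algorithm is greedy and solves no LP. Its analysis consists of showing that one potential never increases.

*Keywords:* set multicover, simple recourse, greedy algorithm, potential function

---

## 1. Introduction

In set multicover, copies of sets are bought in order to cover each element a prescribed number of times. We consider the version in which the sets must be bought before the demands are known, and each unit of unmet demand incurs a penalty.

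Let $U$ be a finite set and $\mathcal S$ a nonempty family of nonempty subsets of $U$. A copy of $S\in\mathcal S$ costs $c(S)\in\mathbb Q_+$, and at most $d(S)\in\mathbb Z_+$ copies are available. The input also lists a finite set $\Omega$ of scenarios. In scenario $\omega$, element $e$ has demand $r_{e,\omega}\in\mathbb Z_+$, and each missing unit costs $\pi_e\in\mathbb Q_+$. We write $p_{e,\omega}\in\mathbb Q_+$ for the probability of the scenario, which may depend on $e$ as in formulation (3) of [1]. If $e$ is covered $t$ times, its expected penalty is

$$
f_e(t)=\pi_e\sum_{\omega\in\Omega}p_{e,\omega}\max(r_{e,\omega}-t,\,0).
$$

For vectors $\boldsymbol x,\boldsymbol y$ indexed by $\mathcal S$, write $X_e=\sum_{S\ni e}x_S$ and $Y_e=\sum_{S\ni e}y_S$. The stochastic set multicover problem (Stochastic SMC) is

$$
\begin{array}{ll}
\text{minimize} & F(\boldsymbol x)=\displaystyle\sum_{S\in\mathcal S}c(S)x_S+\sum_{e\in U}f_e(X_e)\\[2mm]
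\text{subject to} & x_S\in\{0,1,\dots,d(S)\}\qquad\forall S\in\mathcal S.
\end{array}
\tag{1}
$$

The version without upper bounds is covered by taking every $d(S)$ to be the largest demand. The problem is NP-hard, and it was introduced by Takazawa [1] as a model of shift scheduling for couriers.

Put $\Delta=\max_{S\in\mathcal S}|S|$ and $H(k)=\sum_{i=1}^k1/i$, with $H(0)=0$. The ratio $H(\Delta)$ was obtained for set cover by Chvátal [2], for set multicover by Dobson [3], and for prize-collecting set cover by Könemann et al. [4]. Takazawa [1, Theorem 1] obtained it for (1). That proof solves the LP relaxation, fixes the integer part of the solution, and removes the scenarios from the residual LP through three structural lemmas. It then invokes the dual-fitting analysis of the greedy algorithm for constrained set multicover [5]. The paper closes by asking for a combinatorial algorithm that solves no LP.

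We prove Takazawa's theorem with such an algorithm. The elements share the cost of a set equally, and an element refuses any share larger than the penalty that one more cover would save it. The algorithm repeatedly buys the set with the smallest accepted share. The proof works directly on (1) and uses no rounding, no duality and no earlier approximation theorem.

Several ingredients are borrowed. The buying rule is Chvátal's, with refusals as in the cost-sharing mechanism of Devanur et al. [6]; see also [7] for mechanisms with several levels of service. The harmonic potential is due to Rosenthal [8]. Anshelevich et al. [9] used the stability of its minimizers. Removing players or elements from a harmonically weighted optimum appears in Epstein et al. [10] and in Young's notes on set cover [11]. The closest analysis is that of Gupta et al. [12], who use this potential, and the same estimate for deleting an element, in local search for set cover. They apply the potential to the algorithm's own cover. We apply it to the best completion of the current solution, which handles multiple demands, penalties and upper bounds together.

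## 2. Algorithm

For an integer $t\ge0$, the penalty saved by covering $e$ for the $(t+1)$st time is

$$
g_e(t)=f_e(t)-f_e(t+1)=\pi_e\sum_{\omega:\,r_{e,\omega}>t}p_{e,\omega}.
\tag{2}
$$

The function $g_e$ is nonnegative and nonincreasing.

An *offer on $S$* is a pair $(S,P)$ with $S\in\mathcal S$ and $\emptyset\ne P\subseteq S$. Its *members* are the elements of $P$, and its *price* is $c(S)/|P|$. It is *acceptable* at a feasible solution $\boldsymbol x$ if

$$
x_S<d(S)\qquad\text{and}\qquad \frac{c(S)}{|P|}\le g_e(X_e)\quad\forall e\in P.
$$

A *greedy move* chooses an acceptable offer $(T,Q)$ of minimum price and increases $x_T$ by one. This raises $X_e$ for every $e\in T$, whether or not $e\in Q$. Since demands and bounds are written in binary, the algorithm makes its moves in batches.

**Algorithm 1**

**Step 1:** Set $\boldsymbol x=\boldsymbol 0$.

**Step 2:** If no offer is acceptable at $\boldsymbol x$, output $\boldsymbol x^A=\boldsymbol x$ and stop. Otherwise choose any acceptable offer $(T,Q)$ of minimum price.

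**Step 3:** Increase $x_T$ by

$$
\theta=\min\Big(\{d(T)-x_T\}\cup\{r_{e,\omega}-X_e : e\in T,\ \omega\in\Omega,\ r_{e,\omega}>X_e\}\Big)
$$

and return to Step 2.

**Lemma 1.** *Algorithm 1 runs in polynomial time, and each execution of Step 3 is a sequence of greedy moves.*

*Proof.* By (2) and the choice of $\theta$, the acceptable offers stay the same as long as fewer than $\theta$ copies of $T$ have been added. Hence Step 3 consists of $\theta\ge1$ greedy moves.

Each execution of Step 3 makes $x_T=d(T)$ hold for a new set $T$, or makes $X_e\ge r_{e,\omega}$ hold for a new pair $(e,\omega)$. So there are at most $|\mathcal S|+|U||\Omega|$ executions. To carry out Step 2, test for each $S$ with $x_S<d(S)$ and each $k\in\{1,\dots,|S|\}$ whether at least $k$ elements $e\in S$ satisfy $g_e(X_e)\ge c(S)/k$. □

The next lemma bounds the cost of the output. It is proved in Section 3.

**Lemma 2.** *For every feasible solution $\boldsymbol y$ of* (1),

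$$
F(\boldsymbol x^A)\le\sum_{S\in\mathcal S}H(|S|)\,c(S)\,y_S+\sum_{e\in U}f_e(Y_e).
\tag{3}
$$

The LP relaxation of (1) minimizes $F$ over real vectors with $0\le x_S\le d(S)$. It takes the linear form used in [1] when each maximum in $f_e$ is replaced by a variable $z_{e,\omega}\ge0$ with $X_e+z_{e,\omega}\ge r_{e,\omega}$.

**Theorem 1.** *Algorithm 1 is an $H(\Delta)$-approximation algorithm for Stochastic SMC* (1). *Moreover, $F(\boldsymbol x^A)$ is at most $H(\Delta)$ times the optimal value of the LP relaxation.*

*Proof.* The right-hand side of (3) is at most $H(\Delta)F(\boldsymbol y)$, so Lemmas 1 and 2 give the first claim.

For the second, take a rational optimal solution $\boldsymbol y$ of the relaxation and an integer $N\ge1$ such that $N\boldsymbol y$ is integral. Multiply all demands and upper bounds by $N$. Compared with $\boldsymbol x$ in the old instance, $N\boldsymbol x$ in the new instance has the same acceptable offers, while its objective value and $\theta$ are multiplied by $N$. Making the same choices, Algorithm 1 therefore outputs $N\boldsymbol x^A$ on the new instance. There $N\boldsymbol y$ is a feasible integer solution of value $NF(\boldsymbol y)$, so the first claim gives $NF(\boldsymbol x^A)\le H(\Delta)\,NF(\boldsymbol y)$. □

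## 3. Proof of Lemma 2

A *plan* for a feasible solution $\boldsymbol x$ is a multiset $M$ of offers that contains at most $d(S)-x_S$ offers on each set $S$. Let $M_e$ be the number of offers in $M$ of which $e$ is a member. Define

$$
\Phi(\boldsymbol x,M)=\sum_{S\in\mathcal S}c(S)x_S+\sum_{(S,P)\in M}c(S)H(|P|)+\sum_{e\in U}f_e(X_e+M_e).
\tag{4}
$$

Let $V(\boldsymbol x)$ be the minimum of $\Phi(\boldsymbol x,M)$ over the finitely many plans for $\boldsymbol x$, and call a plan *optimal* if it attains this minimum.

We modify plans by deleting a member from an offer, discarding the offer if no member remains. Since $H(k)-H(k-1)=1/k$, a deletion lowers the second sum in (4) by exactly the price that the offer had just before the deletion.

**Lemma 3.** *Every offer in an optimal plan for $\boldsymbol x$ is acceptable at $\boldsymbol x$.*

*Proof.* Let $(S,P)$ belong to an optimal plan $M$. Then $x_S<d(S)$ by the definition of a plan. Deleting a member $e\in P$ lowers the second sum in (4) by $c(S)/|P|$ and raises the third by $g_e(X_e+M_e-1)$. As $M$ is optimal and $M_e\ge1$,

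$$
\frac{c(S)}{|P|}\le g_e(X_e+M_e-1)\le g_e(X_e). \qquad\square
$$

**Lemma 4.** *If a greedy move takes $\boldsymbol x$ to $\boldsymbol x'$, then $V(\boldsymbol x')\le V(\boldsymbol x)$.*

*Proof.* Let the move use the offer $(T,Q)$ of price $\rho$, and let $M$ be an optimal plan for $\boldsymbol x$. By Lemma 3, every offer in $M$ has price at least $\rho$. This remains true after deletions, which cannot lower a price.

Form $M'$ by deleting each $e\in T$ with $M_e>0$ from exactly one offer. If $M$ contains offers on $T$, fix one of them and make the deletions of its members there, so that it disappears. Thus $M'$ has either no offer on $T$ or fewer than $M$ has, and so it is a plan for $\boldsymbol x'$.

Compare $\Phi(\boldsymbol x',M')$ with $\Phi(\boldsymbol x,M)$. The first sum rises by $c(T)=\rho|Q|$. All other changes come from the elements $e\in T$.

- If $M_e>0$, then $X_e+M_e$ is unchanged, and the deletion of $e$ lowers the second sum by at least $\rho$.
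- If $M_e=0$, then the penalty term of $e$ falls by $g_e(X_e)\ge0$. For $e\in Q$ this is at least $\rho$, because $(T,Q)$ is acceptable.

So every element of $T$ gives a nonnegative saving, and every element of $Q$ saves at least $\rho$. Hence $V(\boldsymbol x')\le\Phi(\boldsymbol x',M')\le\Phi(\boldsymbol x,M)=V(\boldsymbol x)$. □

No offer is acceptable at $\boldsymbol x^A$. By Lemma 3, the optimal plan for $\boldsymbol x^A$ is therefore empty, and $V(\boldsymbol x^A)=F(\boldsymbol x^A)$. Given a feasible solution $\boldsymbol y$, let $M^{\boldsymbol y}$ be the plan for $\boldsymbol 0$ that consists of $y_S$ copies of $(S,S)$ for each $S\in\mathcal S$. By Lemmas 1 and 4,

$$
F(\boldsymbol x^A)=V(\boldsymbol x^A)\le V(\boldsymbol 0)\le\Phi(\boldsymbol 0,M^{\boldsymbol y}).
$$

The last term is the right-hand side of (3), which proves Lemma 2. □

## 4. Conclusion

The $H(\Delta)$-approximation for Stochastic SMC follows from two facts: an optimal plan contains only acceptable offers, and a greedy move does not increase the value of an optimal plan. The resulting algorithm is combinatorial, as asked for in [1]. Section 3 uses only that each $g_e$ is nonnegative and nonincreasing. The cost bound (3) therefore holds for arbitrary nonincreasing convex penalties, provided greedy moves are made until none is possible. Our polynomial bound on the running time uses the explicit list of scenarios.

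## References

[1] Y. Takazawa, Approximation algorithm for the two-stage stochastic set multicover problem with simple resource, preprint, Optimization Online, 2021.

[2] V. Chvátal, A greedy heuristic for the set-covering problem, Mathematics of Operations Research 4 (3) (1979) 233–235.

[3] G. Dobson, Worst-case analysis of greedy heuristics for integer programming with nonnegative data, Mathematics of Operations Research 7 (4) (1982) 515–531.

[4] J. Könemann, O. Parekh, D. Segev, A unified approach to approximating partial covering problems, Algorithmica 59 (4) (2011) 489–509.

[5] V. V. Vazirani, Approximation Algorithms, Springer, 2003, Section 13.2.1.

[6] N. R. Devanur, M. Mihail, V. V. Vazirani, Strategyproof cost-sharing mechanisms for set cover and facility location games, Decision Support Systems 39 (1) (2005) 11–22.

[7] A. Mehta, T. Roughgarden, M. Sundararajan, Beyond Moulin mechanisms, Games and Economic Behavior 67 (1) (2009) 125–155.

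[8] R. W. Rosenthal, A class of games possessing pure-strategy Nash equilibria, International Journal of Game Theory 2 (1) (1973) 65–67.

[9] E. Anshelevich, A. Dasgupta, J. Kleinberg, É. Tardos, T. Wexler, T. Roughgarden, The price of stability for network design with fair cost allocation, SIAM Journal on Computing 38 (4) (2008) 1602–1623.

[10] A. Epstein, M. Feldman, Y. Mansour, Strong equilibrium in cost sharing connection games, Games and Economic Behavior 67 (1) (2009) 51–68.

[11] N. E. Young, Online notes on greedy set cover and oblivious randomized rounding, algnotes.info.

[12] A. Gupta, E. Lee, J. Li, A local search-based approach for set covering, arXiv:2211.04444, 2022.
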